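\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the PartiMax Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking people in very large images requires choosing where to run the detector. \emph{PartiMax} makes this choice by sampling, and Satsangi et al.\ bound its expected coverage by a constant fraction of the optimum. We derive their bound from Bernoulli's inequality and one sum, with no calculus and no induction over the iterations. A second short argument, which uses the Cauchy--Schwarz inequality once, shows that the error term in their bound can be dropped: under the same hypothesis, PartiMax attains the factor $1-e^{-1}$ of exact greedy maximization.
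\end{abstract}

\section{INTRODUCTION}

A real-time tracking system can often afford to examine only $k$ of the $n$ \emph{pixel boxes} in an image. If its belief about the target is a collection of particles, it should pick boxes that together cover many of them. \emph{PartiMax} \citep{partimax} picks the boxes one at a time, each time taking the best of $r$ random candidates. Its authors show that, for large enough $r$, its expected coverage is within a factor $1-e^{-1}-\epsilon_r$ of the optimum, where $\epsilon_r=(r/(r+1))^r$.

Their proof has four stages. It identifies the sampling distribution, proves a general bound on the best of $r$ samples by maximizing an auxiliary function, specializes that bound to one iteration, and derives a perturbed greedy recurrence. The induction that solves the recurrence is left to the literature.

In this paper, we show that much less is needed. The stated factor is always below $1/3$. To reach $1/3$, it is enough that each iteration finds a best box at least half of the time. The coverage missing at the end is then at most twice the coverage obtained, in expectation, and no recurrence arises.

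The published statement of the theorem prints the error term as $r/(r+1)^r$. This appears to be a misplaced parenthesis, since the accompanying proof works with $(r/(r+1))^r$, but it is a much stronger claim. We prove it too, from the same sampling lemma, by showing that no error term is needed at all.

\section{RELATED WORK}

The closest work is that of \citet{partimax}, whose proof is the only one we know of. Our references are to their corrected 2020 version. The observation that PartiMax samples boxes in proportion to their marginal gain is theirs, as is the idea of bounding the chance of missing the best box.

The accounting we use is classical. Charging the gains left at the end of a greedy run to the gains made during it goes back to \citet{fisher}, and the geometric decay of the optimality gap to \citet{nemhauser}. \citet{goundan} extend both analyses to approximately greedy choices.

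Among randomized methods, the most relevant is \emph{stochastic greedy maximization} \citep{lazier}. From its analysis we take the idea, used in Theorem~\ref{th:full}, of asking whether the sample meets the optimal set. That method samples uniformly, and its guarantee has an error term. \citet{mcmeel} study a greedy algorithm that draws a single element in proportion to its marginal gain, and obtain a constant factor when $k=\Omega(n)$. Our proofs do not rely on any of these results.

\section{BACKGROUND}

\subsection{BASIC SETUP}

There are $m$ particles and a set $\X$ of $n$ pixel boxes. The boxes form $t$ \emph{tilings}, so each particle lies in exactly $t$ boxes. The \emph{particle coverage} $f(\A)$ is the number of particles that lie in some box of $\A\subseteq\X$. Given $k\ge1$, let $\A^*$ maximize $f$ over sets of at most $k$ boxes.

The \emph{marginal gain} $\Delta(i|\A)=f(\A\cup\{i\})-f(\A)$ counts the particles in box $i$ that $\A$ leaves uncovered. It is a non-negative integer that cannot increase as $\A$ grows. A particle covered by $\A^*$ but not by $\A$ is counted in the gain of some box of $\A^*$, so
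\begin{equation}\label{eq:gap}
f(\A^*)-f(\A)\le\sum_{i\in\A^*}\Delta(i|\A).
\end{equation}

\subsection{PARTIMAX}

Given a partial solution $\A$, a \emph{draw} picks a uniformly random uncovered particle and returns a uniformly random box containing it. Every drawn box therefore has gain at least $1$. PartiMax starts from $\A=\emptyset$. In each of $k$ iterations it makes $r\ge1$ independent draws and adds a drawn box of largest gain.\footnote{The original pseudocode can also be read as drawing until $r$ \emph{distinct} boxes have appeared, or until none of positive gain is left. Our proofs apply to that reading too: they examine only the first $r$ draws of an iteration, and further draws cannot lower its gain.} Once every particle is covered, the remaining iterations do nothing and have gain $0$. We write $\A_l$ for the solution after $l$ iterations, $G_l=f(\A_l)-f(\A_{l-1})$ for the gain of iteration $l$, and $\A^S=\A_k$ for the output.

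\begin{theorem}\label{th:source}
\textup{\citep[Theorem 5]{partimax}} If $r\ge\frac{tm}{2}-1$, then
\[
\E[f(\A^S)]\ge(1-e^{-1}-\epsilon_r)\,f(\A^*),\qquad\text{where }\epsilon_r=\Bigl(\frac{r}{r+1}\Bigr)^r.
\]
\end{theorem}

\section{ANALYSIS}

We first bound the probability that an iteration overlooks a given set of boxes. Suppose that $\A$ leaves $u\ge1$ particles uncovered. A draw is uniform over the $tu$ pairs consisting of an uncovered particle and a box containing it. Box $i$ occurs in $\Delta(i|\A)$ of these pairs, so
\begin{equation}\label{eq:draw}
\Pr(\text{a draw returns }i)=\frac{\Delta(i|\A)}{tu}.
\end{equation}

\begin{lemma}\label{lem:miss}
Let $r\ge\frac{tm}{2}-1$, and let $\C\subseteq\X$ have total gain $\sigma=\sum_{i\in\C}\Delta(i|\A)\ge2$. Then all $r$ draws miss $\C$ with probability at most $2/(\sigma+2)$.
\end{lemma}
\begin{proof}
Since $tu\le tm\le2r+2\le2r+\sigma$, one draw misses $\C$ with probability $1-\frac{\sigma}{tu}\le\frac{2r}{2r+\sigma}$. By Bernoulli's inequality, all of them miss with probability at most $(1+\frac{\sigma}{2r})^{-r}\le(1+\frac{\sigma}{2})^{-1}$.
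\end{proof}

Applying the lemma to a single box gives the guarantee.

\begin{theorem}\label{th:third}
If $r\ge\frac{tm}{2}-1$, then $\E[f(\A^S)]\ge\frac13f(\A^*)$. In particular, Theorem~\ref{th:source} holds.
\end{theorem}
\begin{proof}
Let $D_l=\max_{i\in\X}\Delta(i|\A_l)$, so that $D_0\ge\dots\ge D_k$. Given $\A_{l-1}$, we have $G_l=D_{l-1}$ with probability at least $\frac12$. This is certain if $D_{l-1}\le1$, and otherwise it follows from Lemma~\ref{lem:miss} with $\C$ consisting of one best box. Summing over the iterations and applying \eqref{eq:gap} to $\A^S$,
\[
2\,\E[f(\A^S)]=\sum_{l=1}^k2\,\E[G_l]\ge\sum_{l=1}^k\E[D_{l-1}]\ge k\,\E[D_k]\ge f(\A^*)-\E[f(\A^S)].
\]
This is the first claim. Since $(1+\frac1r)^r<e<3$, both $e^{-1}$ and $\epsilon_r$ exceed $\frac13$, so $1-e^{-1}-\epsilon_r<\frac13$.
\end{proof}

This completes the proof of Theorem~\ref{th:source}. Next, we remove its error term by applying the lemma to the whole optimal set. The argument is independent of Theorem~\ref{th:third}.

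\begin{theorem}\label{th:full}
If $r\ge\frac{tm}{2}-1$, then $\E[f(\A^S)]\ge(1-e^{-1})f(\A^*)$.
\end{theorem}
\begin{proof}
Condition on $\A_{l-1}$, and put $d_i=\Delta(i|\A_{l-1})$ for $i\in\A^*$ and $\sigma=\sum_id_i$. We claim that
\begin{equation}\label{eq:step}
\E[G_l\mid\A_{l-1}]\ge\frac{\sigma}{k+\frac12}.
\end{equation}
If $\sigma\le1$ then $G_l\ge\sigma$, so assume $\sigma\ge2$. Given that some draw lands in $\A^*$, the first such draw is box $i$ with probability $d_i/\sigma$, by \eqref{eq:draw}. Its mean gain is thus $\sum_id_i^2/\sigma\ge1$. If no draw lands in $\A^*$, we still have $G_l\ge1$, and by Lemma~\ref{lem:miss} this worse case has probability at most $2/(\sigma+2)$. Hence
\[
\E[G_l\mid\A_{l-1}]\ge\frac{\sum_id_i^2+2}{\sigma+2}\ge\frac{(\sigma+1)^2}{(\sigma+2)(k+\frac12)}\ge\frac{\sigma}{k+\frac12}.
\]
The middle step is the Cauchy--Schwarz inequality $(\sum_id_i^2+2)(|\A^*|+\frac12)\ge(\sum_id_i+1)^2$.

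By \eqref{eq:gap} and \eqref{eq:step}, each iteration multiplies the expected gap to $f(\A^*)$ by at most $1-1/(k+\frac12)=\frac{2k-1}{2k+1}$. Therefore
\[
f(\A^*)-\E[f(\A^S)]\le\Bigl(\frac{2k-1}{2k+1}\Bigr)^kf(\A^*)\le e^{-1}f(\A^*),
\]
where the last step is $\ln\frac{1+x}{1-x}=2(x+\frac{x^3}{3}+\cdots)\ge2x$ at $x=\frac1{2k}$.
\end{proof}

Theorem~\ref{th:full} gives the bound of Theorem~\ref{th:source} with any non-negative error term, including the printed $r/(r+1)^r$.

We did not need the general bound on the best of $r$ samples \citep[Theorem 4]{partimax}, but it too requires no differentiation. It concerns a non-negative set function $F$ with maximizer $\A^*$, and $r$ independent samples with $\Pr(\A)=F(\A)/c$, where $r\ge c/F(\A^*)-1$. This hypothesis says exactly that $\Pr(\A^*)\ge1/(r+1)$. The maximizer is thus missed with probability at most $\epsilon_r$, and the best sample falls short by at most $\epsilon_rF(\A^*)$ in expectation, as that theorem asserts.

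\section{CONCLUSIONS \& FUTURE WORK}

The PartiMax guarantee follows from one estimate of the chance of missing a set of boxes. Applied to a best box, the estimate gives the guarantee by a single sum. Applied to the optimal set, it gives the full factor $1-e^{-1}$. Both arguments keep the original hypothesis $r\ge\frac{tm}{2}-1$, which grows with the number of particles. It would be useful to know how far this can be relaxed for the concentrated beliefs that arise in tracking.

\end{document}
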